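# Reciprocation under Arbitrary Schedules: Convergence, Limits and Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** People who deal with each other repeatedly seldom act in step, and several of them may hold on to different inclinations. Polevoy, de Weerdt and Jonker modeled such interactions by a network of *fixed* and *floating* reciprocating agents. Their main theorem concerns synchronous agents, gives no explicit rate, and leaves the limits open when fixed agents differ in kindness. We determine exactly when the actions converge, for every schedule in which each agent acts infinitely often. The model reduces to connected networks whose floating agents respond to their neighborhoods. When such a network has a fixed agent, we express all the limits through the voltages of an electrical circuit with one node per agent. We also bound the number of rounds needed to approach the limits. If the weights that agents give to themselves and to their neighborhoods are bounded away from zero, the worst case over attitudes, kindness values and schedules is $\Theta(mR_G\log(1/\varepsilon))$ rounds for small relative error $\varepsilon$. This holds on every connected graph, where $m$ is the number of edges and $R_G$ is the largest effective resistance. Finally, we prove part of the monotonicity suggested by earlier simulations and show that it fails in general.

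**Keywords:** reciprocation, asynchronous interaction, convergence rate, electrical network

## 1 Introduction

Someone entering a long interaction wants to know whether it will settle, at what level, and how soon. She rarely controls when the others act, so a useful prediction should assume little about timing.

Polevoy, de Weerdt and Jonker [16] proposed a model for such predictions. An agent's action on a neighbor combines that neighbor's last action, the average action she has received, and a personal term. The personal term is her kindness if she is *fixed*, and her own previous action if she is *floating*.

Their main result [16, Theorem 6] proves geometric convergence for synchronous agents who all respond to their neighborhoods, under an aperiodicity condition. It finds the limit when all the agents are floating or all the fixed agents are equally kind. The other limits are studied by simulation. For asynchronous agents, they obtain convergence when somebody is fixed and the pauses are bounded [16, Proposition 4]. They also state it, by reference to [3], for floating agents with positive inertia [16, Proposition 3]. None of these results has an explicit rate. Later work studies games built on the model [14, 15].

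The model is related to opinion averaging [7, 11], but here an agent keeps a separate value for every neighbor. Influence among these values is not mutual: what $i$ does to $j$ depends directly on what a third agent $l$ did to $i$, and not conversely. The theory of reversible averaging therefore does not apply as it stands.

**Example 1.** Three colleagues interact, each giving weight $1/3$ to each of the three terms. Colleagues 1 and 2 are fixed, with kindness $0$ and $1$. Colleague 3 is floating and takes ever longer leaves. The results of [16] give neither convergence nor limits here. We will see that the actions of 1 on 2 and on 3 tend to $31/82$ and $25/82$.

Section 2 presents the model. Section 3 shows that, at rest, a pair of neighbors behaves like a resistor. Section 4 finds the common limit of floating agents who take turns. Section 5 contains the main theorem, and Section 6 studies how the limits depend on the coefficients.

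For connected networks whose floating agents respond to their neighborhoods, a case to which all others reduce, we contribute:

1. a necessary and sufficient condition for convergence under any schedule;
2. all the limits whenever at least one agent is fixed;
3. bounds on the number of rounds to convergence, whose worst-case order is optimal on every graph when the personal and neighborhood weights are bounded away from zero.

## 2 Modeling Reciprocation

### 2.1 Basic

The agents $N=\{1,\dots,n\}$, $n\ge2$, are the vertices of a connected simple graph $G$ with $m$ edges and degrees $d_i$. We write $i\sim j$ for neighbors. A *schedule* is a sequence of nonempty sets $Z_1,Z_2,\ldots\subseteq N$ in which every agent occurs infinitely often. The agents in $Z_t$ act at time $t$. The schedule is *synchronous* if $Z_t=N$ for all $t$.

We cut the times $1,2,\ldots$ into consecutive *rounds*, each ending as soon as every agent has acted in it. Let $\tau(t)$ count the rounds completed by time $t$. Rounds may be arbitrarily long. In the synchronous case, $\tau(t)=t$.

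### 2.2 Reciprocation

Agent $i$ has kindness $k_i\in\mathbb R$ and coefficients $r_i,r_i'\ge0$ with $r_i+r_i'\le1$. Put $\Delta=\max_i k_i-\min_i k_i$. The last action of $i$ on $j\sim i$ is $x_{ij}(t)$, and $x_{ij}(0)=k_i$. The averages that she gives and receives are
$$\bar x_i=\frac1{d_i}\sum_{j\sim i}x_{ij},\qquad g_i=\frac1{d_i}\sum_{j\sim i}x_{ji}.$$
An agent outside $Z_t$ keeps her values. For $i\in Z_t$,
$$x_{ij}(t)=r_ix_{ji}(t-1)+r_i'g_i(t-1)+(1-r_i-r_i')\cdot\begin{cases}k_i&i\text{ fixed},\\ x_{ij}(t-1)&i\text{ floating}.\end{cases}\tag{1}$$
As in [16], an agent with $r_i+r_i'=1$ counts as floating. Let $F$ be the set of fixed agents.

### 2.3 Clarifications

**Throughout, every floating agent has $r_i'>0$.** This loses no generality. A floating agent with $r_i=r_i'=0$ can be declared fixed. A floating agent with $r_i'=0<r_i$ treats her neighbors independently. Replace her by $d_i$ floating leaves, one per neighbor, with her kindness and action times and with coefficients $(r,r')=(0,r_i)$. The recurrences are unchanged. Each resulting component can be treated separately, after deleting the times at which it is idle.

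We use the following notation.

| Term | Meaning |
|---|---|
| $\lambda_i$ | $1$ if $i$ is fixed, $r_i+r_i'$ if $i$ is floating |
| $a_i,\ b_i,\ c_i$ | $r_i/\lambda_i,\quad r_i'/\lambda_i,\quad 1-a_i-b_i$ |
| $\rho_i$ | $a_i/(1-a_i)$, that is, $r_i/(1-r_i)$ if fixed and $r_i/r_i'$ if floating |
| $w_{ij}$ | $1/(1+\rho_i+\rho_j)$, the conductance of edge $\{i,j\}$ |
| $\sigma_i$ | $b_i/\big(d_i(1-a_i)c_i\big)$, for $i\in F$ |
| $W$ | $\sum_i d_i/\lambda_i$ |

Always $a_i<1$, and $c_i>0$ exactly for the fixed agents.

The actions form a vector in $\mathbb R^{2m}$. The *block* $y_{[i]}$ of such a vector $y$ consists of the coordinates $y_{ij}$, $j\sim i$. Define the symmetric matrices $P$ and $S$ by
$$(Py)_{ij}=y_{ji},\qquad (Sy)_{ij}=a_iy_{ij}+b_i\bar y_i.$$
The matrix $S$ has diagonal blocks $S_i$, and $0\preceq S\preceq I$. Let $\Lambda_Z$ multiply block $i$ by $\lambda_i$ if $i\in Z$ and by $0$ otherwise. With $f_{ij}=c_ik_i$, rule (1) reads
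$$x(t)=A_{Z_t}x(t-1)+\Lambda_{Z_t}f,\qquad A_Z=I-\Lambda_Z(I-SP).\tag{2}$$
Every $A_Z$ is nonnegative. We abbreviate $A=A_N$ and $\Lambda=\Lambda_N$.

For voltages $u\in\mathbb R^N$, the current that leaves $i$ along the edges is $J_i(u)=\sum_{j\sim i}w_{ij}(u_i-u_j)$. The effective resistances are
$$R_{pq}=\max_{u\text{ nonconstant}}\frac{(u_p-u_q)^2}{\sum_{\{i,j\}}w_{ij}(u_i-u_j)^2},\qquad R=\max_{p,q}R_{pq},\tag{3}$$
where $\{i,j\}$ runs over the edges. Let $R_G$ be the value of $R$ for unit conductances. Taking $u$ to be the indicator of $i$ gives
$$R\ge\frac{1+\rho_i}{d_i},\qquad\text{and hence}\qquad WR\ge\frac{1+\rho_i}{\lambda_i}\ge1.\tag{4}$$
For a floating agent, $(1+\rho_i)/\lambda_i=1/r_i'$. We freely use the maximum principle, superposition and Rayleigh's monotonicity law for resistor networks [8].

## 3 Pairwise Interaction

The limit for two isolated fixed agents is given in [16, Theorem 1]. We show that a resting pair inside a network obeys the same formula, with an effective kindness $u_i$ in place of $k_i$. The effective kindness values in turn obey Kirchhoff's laws.

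**Lemma 1.** *Let $f_1,\dots,f_n$ be real, and suppose that $x_{ij}=f_i+a_ix_{ji}+b_ig_i$ for all $i\sim j$. Put $u_i=(f_i+b_ig_i)/(1-a_i)$. Then*
$$x_{ij}=\frac{(1+\rho_j)u_i+\rho_iu_j}{1+\rho_i+\rho_j},\tag{5}$$
$$J_i(u)=d_if_i\quad(i\notin F),\qquad u_i+\sigma_iJ_i(u)=f_i/c_i\quad(i\in F).\tag{6}$$

*Proof.* We have $x_{ij}=(1-a_i)u_i+a_ix_{ji}$, or equivalently $u_i-x_{ij}=\rho_i(x_{ij}-x_{ji})$. Subtracting the same equation with $i$ and $j$ exchanged gives
$$x_{ij}-x_{ji}=w_{ij}(u_i-u_j),$$
and (5) follows.

Summing $x_{ij}-x_{ji}=(1-a_i)(u_i-x_{ji})$ over $j$ gives $J_i(u)=d_i(1-a_i)(u_i-g_i)$. Multiply by $b_i$ and substitute $b_ig_i=(1-a_i)u_i-f_i$ to obtain
$$b_iJ_i(u)=d_i(1-a_i)(f_i-c_iu_i).$$
For a floating agent, $b_i=1-a_i$ and $c_i=0$. For a fixed agent, divide by $d_i(1-a_i)c_i$. This proves (6). ∎

An edge thus consists of three resistors $\rho_i$, $1$, $\rho_j$ in series. The two actions are the voltages at the inner junctions, and the surplus that $i$ gives to $j$ is the current.

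## 4 Alternating Case

Let $t_{i,1}<t_{i,2}<\cdots$ be the positive action times of $i$, and let $t_{i,0}=0$. Say that $i$ *leads* her neighbor $j$ if $t_{i,1}<t_{j,1}<t_{i,2}<t_{j,2}<\cdots$.

**Proposition 1.** *Let all the agents be floating. Suppose that on every edge either the two agents have the same action times or one leads the other. Let $n_i$ count the neighbors that $i$ leads. If the actions have a common limit $L$, then*
$$L=\frac{\sum_i(d_i/\lambda_i-n_i)\,k_i}{\sum_i(d_i/\lambda_i-n_i)}.$$

This contains the synchronous formula of [16, Theorem 6] and the two-agent formula of [16, Theorem 4]. Theorem 1 below says when the common limit exists.

*Proof.* Put $x^p_{ij}=x_{ij}(t_{i,p})$. At time $t_{i,p}$, agent $i$ sees $x^p_{ji}$ if $j$ leads her, and $x^{p-1}_{ji}$ otherwise. Divide (1) by $\lambda_i$ and sum over all the ordered pairs of neighbors:
$$\sum_{(i,j)}\frac{x^p_{ij}-x^{p-1}_{ij}}{\lambda_i}=\sum_{j\text{ leads }i}\big(x^p_{ji}-x^{p-1}_{ji}\big).$$
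Hence $\sum_{(i,j)}\big(1/\lambda_i-\mathbf 1[i\text{ leads }j]\big)x^p_{ij}$ does not depend on $p$. Compare $p=0$ with $p\to\infty$. The denominator is positive, since $W\ge2m$ and $\sum_in_i\le m$. ∎

## 5 Multi-Agent Interaction

When $F\neq\emptyset$, connect each fixed agent $i$ through a resistor $\sigma_i$ to a terminal held at voltage $k_i$. The resulting voltages $u$ are the unique solution of
$$J_i(u)=0\quad(i\notin F),\qquad u_i+\sigma_iJ_i(u)=k_i\quad(i\in F).\tag{7}$$
Call an instance *critical* if $G$ is bipartite and $r_i+r_i'=1$ for all $i$. Say that the actions converge *with time scale $K$* if their limits $L_{ij}$ satisfy, for all $t$ and all $i\sim j$,
$$|x_{ij}(t)-L_{ij}|\le\Delta\exp\big(1-\tau(t)/K\big).$$

**Theorem 1.** *Let $G$ be connected, let every floating agent have $r_i'>0$, and take any schedule.*

1. *If some agent is fixed, then the actions converge to*
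$$L_{ij}=\frac{(1+\rho_j)u_i+\rho_iu_j}{1+\rho_i+\rho_j},\tag{8}$$
*where $u$ solves (7), with time scale $6W(R+\min_{i\in F}\sigma_i)$.*

2. *If all the agents are floating and the instance is not critical, then the actions converge to a common limit with time scale $104\,WR/\theta$. Here $\theta\in(0,1]$ depends only on $G$ and the coefficients, and $\theta\ge\min_i(1-r_i-r_i')$. If no $Z_t$ contains two neighbors, the conclusion holds with $\theta=1$, even in a critical instance.*

3. *Let the instance be critical, with sides $N_+$ and $N_-$. If $Z_t\ne N$ infinitely often, then the actions converge to a common limit. Otherwise, choose $t_0\ge0$ such that $Z_t=N$ for all $t>t_0$. The actions converge to a common limit if*
$$\sum_{i\in N_+}d_i\bar x_i(t_0)=\sum_{i\in N_-}d_i\bar x_i(t_0),$$
*and they approach a nonconstant orbit of period two if this equality fails.*

Standard circuit formulas make (8) explicit. Suppose that all the fixed agents have $r_i'>0$. Let $\Phi$ range over the rooted spanning forests of $G$ whose roots are fixed agents, and let $\Phi(i)$ be the root of the tree containing $i$. The all minors matrix-tree theorem [4] gives
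$$u_i=\frac{\sum_\Phi w(\Phi)\,k_{\Phi(i)}}{\sum_\Phi w(\Phi)},\qquad w(\Phi)=\prod_{\{j,l\}\in\Phi}w_{jl}\prod_{p\text{ a root}}\frac1{\sigma_p}.$$
In particular, the kindness of every fixed agent has a positive weight. Theorem 1 and Proposition 1 therefore contain all of [16, Theorem 6]. With exactly two fixed agents $p$ and $q$,
$$u_i=k_p+(k_q-k_p)\,\frac{\sigma_p+\frac12(R_{pq}+R_{ip}-R_{iq})}{\sigma_p+R_{pq}+\sigma_q}.$$

In Example 1, $\sigma_1=\sigma_2=3/4$. Edge $\{1,2\}$ has resistance $2$, and the other edges have resistance $5/2$. Hence $u=(21,61,41)/82$, and (8) gives $L_{12}=31/82$ and $L_{13}=25/82$.

Without a fixed agent, no formula for the limit can ignore the schedule.

**Corollary 2.** *If all the agents are floating, then for every $i$ and $\varepsilon>0$, some schedule has a common limit within $\varepsilon$ of $k_i$.*

*Proof.* Let $i$ wait while all the others act. During this time she behaves as a fixed agent with $r_i=r_i'=0$, so by part 1 all the actions come within $\varepsilon$ of $k_i$. Then let the agents act one at a time, cyclically. The actions converge by part 2, and they stay within $\varepsilon$ of $k_i$ because the updates are convex combinations. ∎

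### 5.1 At Least One Fixed Agent

*Proof of Theorem 1, part 1.* We first identify the limit. The rows of $A$ in block $i$ sum to $1-c_i$. For a floating $i$, row $(i,j)$ is positive in every column $(l,i)$. Following a shortest path to $F$, we can therefore reach a row with sum below $1$ from any row. Thus $A$ has spectral radius below $1$, and $I-A=\Lambda(I-SP)$ is invertible.

Let $L$ be the unique solution of $L=f+SPL$. Lemma 1 with $f_i=c_ik_i$ yields (7) and (8). By the maximum principle, $|x(0)-L|\le\Delta\mathbf 1$ coordinatewise.

We next compare the schedule with the synchronous one, as is customary for asynchronous iterations [2, 5]. By (2), $x(t)-L=A_{Z_t}(x(t-1)-L)$. The vectors $A^p\mathbf 1$ are nonincreasing in $p$. Suppose that $|x-L|\le\Delta A^p\mathbf 1$ when a round starts. Each coordinate updated during the round then satisfies the stronger bound given by $\Delta A^{p+1}\mathbf 1$, and the old bound stays valid throughout. By induction,
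$$|x(t)-L|\le\Delta A^{\tau(t)}\mathbf 1.\tag{9}$$

It remains to bound the powers of $A$. The vector $h=\sum_{p\ge0}A^p\mathbf 1$ solves $h=\Lambda^{-1}\mathbf 1+SPh$. Apply Lemma 1 with $f_i=1/\lambda_i$, and call the resulting voltages $v$. A fixed agent has $1/c_i=1+\rho_i+d_i\sigma_i$, so (6) becomes
$$J_i(v)=d_i/\lambda_i\quad(i\notin F),\qquad v_i+\sigma_i\big(J_i(v)-d_i\big)=1+\rho_i\quad(i\in F).$$
These equations describe our circuit with the terminals at voltages $1+\rho_i$ and a current $d_i/\lambda_i$ injected at every agent.

The terminals alone produce voltages of at most $WR$, by (4). With grounded terminals, a unit current injected at $i$ produces voltages no larger than the resistance from $i$ to the ground. This resistance is at most $R+\sigma$, where $\sigma=\min_{j\in F}\sigma_j$. Superposition and (5) give
$$h\le H\mathbf 1,\qquad H=W(2R+\sigma).$$
Since $A^p\mathbf 1$ is nonincreasing, $(p+1)A^p\mathbf 1\le H\mathbf 1$. For $p=\lfloor eH\rfloor$, this gives $\|A^p\|_\infty\le1/e$. Now use (9) and $1\le p\le6W(R+\sigma)$. ∎

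### 5.2 Floating Agents

Now $b_i=1-a_i>0$ for all $i$. The matrices $A_Z$ are stochastic, so $\max x(t)$ never increases and $\min x(t)$ never decreases. Write $\operatorname{osc}x=\max x-\min x$. The matrix $SP$ is doubly stochastic. It is irreducible, because row $(i,j)$ is positive in every column $(l,i)$ and $G$ is connected.

We will run the process backward, using an energy to show that the agents' averages come together. We then pass from the averages to the individual actions. The energy is
$$\mathcal E(y)=y^{\top}(S-SPS)y.$$
Write $S\mp SPS=(S-S^2)+S(I\mp P)S$. With $x=Sy$ and $\eta_{ij}=y_{ij}-\bar y_i$, this gives
$$y^{\top}(S\mp SPS)y=\sum_{(i,j)}a_ib_i\eta_{ij}^2+\sum_{\{i,j\}}(x_{ij}\mp x_{ji})^2\ \ge\ 0.\tag{10}$$

**Lemma 2.** *For every $y$ and all agents $p,q$, the averages of $x=Sy$ satisfy $|g_p-\bar x_q|\le2\sqrt{R\,\mathcal E(y)}$.*

*Proof.* Since $x_{ij}-\bar x_i=a_i\eta_{ij}$, we have
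$$\bar x_i-\bar x_j=-a_i\eta_{ij}+(x_{ij}-x_{ji})+a_j\eta_{ji}.$$
As $a_i^2=\rho_i\,a_ib_i$, the Cauchy–Schwarz inequality gives
$$w_{ij}(\bar x_i-\bar x_j)^2\le a_ib_i\eta_{ij}^2+(x_{ij}-x_{ji})^2+a_jb_j\eta_{ji}^2.$$
Sum over the edges. By (3) and (10), $(\bar x_p-\bar x_q)^2\le R\,\mathcal E(y)$. Moreover, by (4),
$$(g_p-\bar x_p)^2\le\frac1{d_p}\sum_{j\sim p}(x_{jp}-x_{pj})^2\le R\,\mathcal E(y).$$
The triangle inequality finishes the proof. ∎

For a vector $\xi$ and a set $Z\subseteq N$, put $z=\Lambda_Z\xi$ and $Q_i(\xi)=\xi_{[i]}^{\top}S_i\xi_{[i]}$. Define
$$D_Z(\xi)=2z^{\top}S\xi-\mathcal E(z)=2\sum_{i\in Z}\lambda_i(1-\lambda_i)Q_i(\xi)+z^{\top}(S+SPS)z\ \ge\ 0.\tag{11}$$
This is the energy spent in one backward step. Indeed, if $\xi=(I-PS)y$, then expanding gives
$$A_Z^{\top}\xi=(I-PS)(y-z),\qquad \mathcal E(y-z)=\mathcal E(y)-D_Z(\xi).\tag{12}$$

A *backward sequence* is a sequence with $\xi(t-1)=A_{Z_t}^{\top}\xi(t)$. Consider a time interval $\mathcal I$ in which everybody acts, and let $t_i$ be the last action time of $i$ in it. Call $\mathcal I$ *$\theta$-good* if every backward sequence satisfies
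$$D(\mathcal I):=\sum_{t\in\mathcal I}D_{Z_t}(\xi(t))\ \ge\ \theta\sum_{i\in N}\lambda_iQ_i(\xi(t_i)).$$

**Lemma 3.** *There is a $\theta\in(0,1]$, depending only on $G$ and the coefficients and satisfying $\theta\ge\min_i(1-\lambda_i)$, for which the following intervals are $\theta$-good:*

- *(a) every round, if the instance is not critical;*
- *(b) every round in which all the sets $Z_t$ differ from $N$;*
- *(c) every pair $\{t,t+1\}$ with $Z_t\ne N=Z_{t+1}$, if the instance is critical.*

*A round in which no $Z_t$ contains two neighbors is $1$-good.*

*Proof.* For the claims about rounds, it suffices that each set $Z$ occurring in the round satisfies
$$D_Z(\xi)\ge\theta\sum_{i\in Z}\lambda_iQ_i(\xi)\quad\text{for all }\xi.\tag{13}$$
By (11), this always holds with $\min_i(1-\lambda_i)$ in place of $\theta$. If $Z$ contains no two neighbors, then $z^{\top}SPSz=0$. Hence $D_Z=\sum_{i\in Z}\lambda_i(2-\lambda_i)Q_i$, and (13) holds with $\theta=1$.

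To obtain a positive $\theta$, recall that a positive semidefinite form dominates a positive multiple of any such form that vanishes on its kernel. Suppose that $D_Z(\xi)=0$, and put $v=Sz$. By (10) and (11), the vector $v$ is constant on each block and has opposite values on neighboring blocks. It also vanishes on block $i$ whenever $i\notin Z$ or $\lambda_i<1$.

Connectivity now forces $v=0$, unless the instance is critical and $Z=N$. In that exceptional case $v=\alpha\chi$ for some $\alpha$, where $\chi$ equals $\pm1$ on the blocks of $N_\pm$. Since $\sum_{i\in Z}\lambda_iQ_i(\xi)=\xi^{\top}v$, inequality (13) holds with a positive constant in every other case. This proves (a) and (b).

For (c), put $\xi=\xi(t+1)$. Then $D(\mathcal I)=D_N(\xi)+D_{Z_t}(PS\xi)$, and all the $t_i$ equal $t+1$. Suppose that $D(\mathcal I)=0$. The first term gives $S\xi=\alpha\chi$, so $PS\xi=-\alpha\chi$. The second term gives $\alpha S\Lambda_{Z_t}\chi=0$, so $\alpha=0$ because $Z_t\ne\emptyset$. Hence every $Q_i(\xi)$ vanishes, as required.

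There are finitely many sets $Z$, so a single $\theta$ works. ∎

A round may contain any number of steps. The next lemma lets us inspect only one step per agent.

**Lemma 4.** *Suppose that everybody acts in $\{s+1,\dots,s'\}$, agent $i$ for the last time at $t_i$. Then every backward sequence satisfies $\|\xi(s)\|_1\le\sum_i\|\xi_{[i]}(t_i)\|_1$.*

*Proof.* Put $U_t=Z_{t+1}\cup\dots\cup Z_{s'}$ and $\varphi(t)=\sum_{i\in U_t}\|\xi_{[i]}(t)\|_1$. Then $\varphi(s')=0$ and $\varphi(s)=\|\xi(s)\|_1$.

The columns of $A_{Z_t}^{\top}$ are probability vectors. Those outside the blocks of $U_{t-1}\supseteq Z_t$ are columns of the identity, so they contribute nothing to the blocks of $U_{t-1}$. Therefore
$$\varphi(t-1)\le\sum_{i\in U_{t-1}}\|\xi_{[i]}(t)\|_1=\varphi(t)+\sum_{i:\,t_i=t}\|\xi_{[i]}(t)\|_1.$$
Sum over $t$. ∎

**Lemma 5.** *Let $0<\theta\le1$ and $\kappa=WR/\theta$. If $\{s+1,\dots,t\}$ contains $\nu\ge1$ disjoint $\theta$-good intervals, then for all agents $p,q$,*
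$$|g_p(t)-\bar x_q(t)|\le\Big(\sqrt{\kappa/\nu}+\kappa/\nu\Big)\operatorname{osc}x(s).$$

*Proof.* Start a backward sequence from the vector $\xi(t)$ that represents the functional $x\mapsto g_p-\bar x_q$. Its coordinates sum to zero, and $\|\xi(t)\|_1\le2$.

Since $SP$ is irreducible and stochastic, the range of $I-PS$ is $\mathbf 1^\perp$. So $\xi(t)=(I-PS)y$ for some $y$. Lemma 2 gives
$$\mathcal E(y)=\xi(t)^{\top}Sy\le2\sqrt{R\,\mathcal E(y)},$$
and thus $\mathcal E(y)\le4R$. The energy is nonnegative, so (12) yields
$$\sum_{t'=s+1}^{t}D_{Z_{t'}}(\xi(t'))\le4R.\tag{14}$$

We also account for cancellation within blocks. Put $\ell_i(\xi)=\|\xi_{[i]}\|_1-\|S_i\xi_{[i]}\|_1\ge0$. From $A_Z^{\top}=I-\Lambda_Z+PS\Lambda_Z$ we get
$$\|A_Z^{\top}\xi\|_1\le\|\xi\|_1-\sum_{i\in Z}\lambda_i\ell_i(\xi).$$
Hence a backward step never increases the norm. Since $1/\lambda_i\le WR$ by (4), we also have
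$$\sum_{t'=s+1}^{t}\ \sum_{i\in Z_{t'}}\ell_i(\xi(t'))\le2WR.\tag{15}$$

Now take one of the good intervals $\mathcal I$. Since $S_i^2\preceq S_i$, we have $\|S_i\xi_{[i]}\|_1\le\sqrt{d_iQ_i(\xi)}$. The monotonicity of the norm, Lemma 4 and the Cauchy–Schwarz inequality give
$$\|\xi(s)\|_1\le\sum_i\sqrt{d_iQ_i(\xi(t_i))}+\sum_i\ell_i(\xi(t_i))\le\sqrt{\frac{W\,D(\mathcal I)}\theta}+\sum_i\ell_i(\xi(t_i)).$$
Average this over the $\nu$ intervals. By (14), (15) and the concavity of the square root,
$$\|\xi(s)\|_1\le2\sqrt{\kappa/\nu}+2\kappa/\nu.$$
Finally, $g_p(t)-\bar x_q(t)=\xi(s)^{\top}x(s)$. The coordinates of $\xi(s)$ sum to zero, so the absolute value of this product is at most $\frac12\|\xi(s)\|_1\operatorname{osc}x(s)$. ∎

**Lemma 6.** *Let $\{s+1,\dots,s'\}$ be a round. Suppose that $|g_p(t)-\bar x_q(t)|\le\varepsilon$ for all agents $p,q$ and all $s\le t<s'$. Then, with $\gamma=1/(WR)$,*
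$$\operatorname{osc}x(s')\le(1-\gamma)\operatorname{osc}x(s)+2\gamma\varepsilon.$$

*Proof.* Some agent $q$ acts in this round only at time $s'$. Her average $\bar x_q(t)$ has a constant value $\mu$ for $s\le t<s'$. Hence every $g_p$ used during the round lies in $[\mu-\varepsilon,\mu+\varepsilon]$.

By (4), every update gives weight $r_p'\ge\gamma$ to $g_p$. Each new action therefore lies between $(1-\gamma)\min x(s)+\gamma(\mu-\varepsilon)$ and $(1-\gamma)\max x(s)+\gamma(\mu+\varepsilon)$. All the actions are renewed during the round. ∎

*Proof of Theorem 1, parts 2 and 3.* In part 2, every round is $\theta$-good by Lemma 3. Put $\kappa=WR/\theta\ge1$, and let $s$ be $0$ or the end of a round. After $\lceil100\kappa\rceil$ further rounds, Lemma 5 provides the hypothesis of Lemma 6 with $\varepsilon=0.11\operatorname{osc}x(s)$. After another $\lceil2\kappa\rceil$ rounds, the oscillation is at most
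$$(e^{-2}+0.22)\operatorname{osc}x(s)\le e^{-1}\operatorname{osc}x(s).$$
This takes at most $104\kappa$ rounds in total. The intervals $[\min x(t),\max x(t)]$ are nested and $\operatorname{osc}x(0)=\Delta$, so iterating proves part 2.

In part 3, suppose first that $Z_t\ne N$ infinitely often. Then there are infinitely many disjoint $\theta$-good intervals. They are given by Lemma 3(b) if $Z_t=N$ only finitely often, and by Lemma 3(c) otherwise. By Lemma 5, for every $\varepsilon>0$ the hypothesis of Lemma 6 holds in all sufficiently late rounds. Hence $\lim_t\operatorname{osc}x(t)\le2\varepsilon$ for every $\varepsilon>0$, and the actions have a common limit.

In the remaining case, $x(t)=(SP)^{t-t_0}x(t_0)$ for $t\ge t_0$. The matrix $SP$ is irreducible with period two. By the Perron–Frobenius theorem, its only eigenvalues of modulus one are $1$ and $-1$, and both are simple. The corresponding eigenvectors, on both the left and the right, are $\mathbf 1$ and $\chi$. Therefore
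$$x(t)=\frac{\mathbf 1^{\top}x(t_0)}{2m}\,\mathbf 1+(-1)^{t-t_0}\,\frac{\chi^{\top}x(t_0)}{2m}\,\chi+o(1).$$
The equality in the theorem says precisely that $\chi^{\top}x(t_0)=0$. ∎

### 5.3 Sharpness of the Rate

**Theorem 3.** *Let $G$ be connected and $0<\delta\le1/2$. Take any coefficients with $r_i'\ge\delta$ and $r_i+r_i'\le1-\delta$ for all $i$.*

1. *For all attitudes, kindness values and schedules, the actions converge with time scale $624\,\delta^{-3}mR_G$.*
2. *For a suitable choice of one fixed agent and of kindness values in $\{0,1\}$, the synchronous process satisfies, for all $t\ge0$,*
$$\|x(t+1)-L\|_\infty\ge\delta\exp\Big(-\frac{2t}{\delta\,mR_G}\Big).$$

For constant $\delta$ and $\varepsilon\le\delta^2$, the worst-case number of rounds needed to reach error $\varepsilon\Delta$ is therefore $\Theta(mR_G\log(1/\varepsilon))$ on every connected graph. The factor $mR_G$ equals $n-1$ for a clique and $(n-1)^2$ for a path, and it never exceeds $n^3/2$.

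*Proof.* The assumptions give $\rho_i\le1/\delta$, so $R\le3R_G/\delta$. They also give $W\le2m/\delta$, $\sigma_i\le1/(\delta d_i)\le R_G/\delta$ and $\theta\ge\delta$. Part 1 follows from Theorem 1.

For part 2, choose agents $p,q$ and $\psi\in\mathbb R^N$ with $\psi_p=0$, $\psi_q=1$ and
$$\sum_{\{i,j\}}(\psi_i-\psi_j)^2=1/R_G.$$
Since $\psi_i^2+(1-\psi_i)^2\ge1/2$, we may assume that $\sum_id_i\psi_i^2\ge m/2$, replacing $(p,q,\psi)$ by $(q,p,1-\psi)$ if necessary.

Make $p$ fixed with kindness $0$, and make everybody else floating with kindness $1$. Then $L=0$ and $x(1)\ge\delta\mathbf 1$. If $\mu$ is the spectral radius of $A$, it follows that
$$\|x(t+1)\|_\infty\ge\delta\|A^t\|_\infty\ge\delta\mu^t.$$

Put $C=\Lambda S$, a positive semidefinite matrix that commutes with $\Lambda$. Then $A=I-\Lambda+CP$ has the same spectrum as the symmetric matrix
$$B=I-\Lambda+C^{1/2}PC^{1/2}.$$
Indeed, the two are similar when $C$ is invertible, and the general case follows by continuity.

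Let $v$ equal $\psi_i/\sqrt{r_i+r_i'}$ throughout block $i$. Since $\psi_p=0$, and $\lambda_i=r_i+r_i'$ for $i\ne p$,
$$v^{\top}(I-B)v=\sum_id_i\psi_i^2-2\sum_{\{i,j\}}\psi_i\psi_j=\frac1{R_G},\qquad v^{\top}v\ge\frac m2.$$
Hence $1-\mu\le2/(mR_G)$. Every row of $A$ sums to at least $\delta$, so $\mu\ge\delta$. We conclude that $\ln(1/\mu)\le(1-\mu)/\mu\le2/(\delta mR_G)$. ∎

## 6 Dependence on the Coefficients

In simulations of three agents, the limits appeared monotone in each coefficient [16, Section 6]. This would let an agent maximize a limit by trying only the extreme values. We prove monotonicity in three cases, and show that their degree restrictions cannot be relaxed.

**Proposition 2.** *Let $F\ne\emptyset$. Vary one coefficient of agent $i$ over an interval on which the assumptions of Section 2 hold and her attitude is unchanged. Every limit is monotone*

- *(a) in $r_i'$, if $i$ is fixed;*
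- *(b) in $r_i$, if $i$ is fixed and $d_i=1$;*
- *(c) in $r_i$ and in $r_i'$, if $i$ is floating and $d_i\le2$.*

*Proof.* Block $i$ of the system $x=f+SPx$ reads
$$x_{ij}=k_i+r_i(x_{ji}-k_i)+r_i'(g_i-k_i)\qquad\text{or}\qquad x_{ij}=g_i+a_i(x_{ji}-g_i),$$
for a fixed or a floating $i$, respectively. In the three cases, let $s$ be $r_i'$, $r_i$ and $a_i$. Note that $a_i$ is monotone in each of the two coefficients.

The parameter enters the system only through a term $s\,\phi(x)v$, where $\phi$ is an affine scalar function and $v$ is a constant vector. In case (c), this holds because the numbers $x_{ji}-g_i$, of which there are at most two, sum to zero.

Fix $s_0$. If $\phi(L(s_0))=0$, then $L(s_0)$ solves the system for all $s$, and the limits are constant. Otherwise, let $v'=(I-SP)^{-1}v$, evaluated at $s_0$. Then
$$L(s)=L(s_0)+(s-s_0)\,\phi(L(s))\,v'.$$
Applying $\phi$ gives $\big(1-\beta(s-s_0)\big)\phi(L(s))=\phi(L(s_0))$ for a constant $\beta$. The first factor therefore never vanishes on the interval, and
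$$L(s)=L(s_0)+\frac{s-s_0}{1-\beta(s-s_0)}\,\phi(L(s_0))\,v'.$$
Every coordinate of this expression is monotone in $s$. ∎

**Example 2 (a fixed agent of degree two).** Take a triangle of fixed agents with $k=(0,3,-5)$, $r=(s,0,0)$ and $r'=(\frac14,\frac12,\frac12)$, where $0\le s<\frac34$. Put $X=L_{21}=L_{23}$ and $Y=L_{31}=L_{32}$. Rule (1) gives
$$X=\frac32+\frac14\Big(sX+\frac{X+Y}8+Y\Big),\qquad Y=-\frac52+\frac14\Big(sY+\frac{X+Y}8+X\Big).$$
Adding and subtracting these equations, we find
$$X=\frac8{5-s}-\frac8{11-4s}.$$
The derivative has the sign of $1-2s$, so the unique maximum is at the interior point $s=1/2$. Monotonicity thus fails already for three agents.

**Example 3 (a floating agent of degree three).** Take a star with a floating center $4$. Let its leaves $1,2,3$ be fixed, with $r_j=0$, $r'=(\frac12,\frac12,\frac45)$ and $k=(0,-2,5)$. Put $\rho=r_4/r_4'$. The three branches from the center to the terminals have resistances $\rho+2$, $\rho+2$ and $\rho+5$. Hence $u_4=\rho/(\rho+4)$ and
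$$L_{14}=u_1=\frac{\rho}{(\rho+2)(\rho+4)}.$$
This has its unique maximum at $\rho=\sqrt8$. It is therefore not monotone in $r_4$ when $r_4'=1/10$, nor in $r_4'$ when $r_4=1/2$.

## 7 Related Work

When every $r_i$ is zero, an agent treats all her neighbors alike, and the model becomes a case of those of DeGroot [7] and of Friedkin and Johnsen [11]. Electrical descriptions of equilibria with stubborn agents are known in that setting, for instance from Ghaderi and Srikant [12]. Lemma 1 extends this view to direct reciprocation, which adds $\rho_i$ to the resistance of each edge at $i$. The matrix $SP$ describes a walk that remembers its last edge. Fasino, Tonetto and Tudisco [10] study hitting times of such walks and relate them to chains on the vertices.

With a fixed agent, convergence by itself follows from the theory of Chazan and Miranker [5] once the spectral radius is known to be below one. The new content of Theorem 1(1) is the limit and the time scale. For floating agents, the usual consensus criteria [3] assume bounded pauses or mutual influence, and neither is available here.

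The closest rate bound is due to Elboim, Peres and Peretz [9]. For DeGroot averaging with independent Poisson clocks, they bound the expected consensus time by $O(mR_G\log(1/\varepsilon))$. We borrow their use of energy together with resistance, and our backward sequences are signed versions of their fragmentation process. For plain averaging with one update per step, a bound of the same order in rounds can be deduced from the meeting time theorem of Coppersmith, Tetali and Winkler [6]. Our argument also covers direct reciprocation, unequal inertia and simultaneous updates. Identity (12) is of the kind used in the classical analysis of relaxation methods [13]. Amir, Nazarov and Peres [1] count rounds of arbitrary schedules in the same way, for a nonlinear averaging rule.

## 8 Conclusions and Future Work

After the reduction of Section 2.3, reciprocation fails to settle in only one situation: the graph is bipartite, nobody uses the personal term, the schedule is eventually synchronous, and the two sides are then out of balance. One fixed agent suffices to make the limits independent of timing, and they can then be read from a circuit. Among floating agents, waiting long enough lets anybody pull the outcome close to her own kindness. An agent who tunes her coefficients may need an interior value.

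Two questions remain open. We do not know whether the factor $1/\theta$ in Theorem 1(2) must multiply $WR$ when some floating agents have very little inertia and neighbors act together. It would also be useful to describe all the common limits that schedules can produce among floating agents, beyond Proposition 1 and Corollary 2.
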